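\documentclass[preprint]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\amb}{amb}
\DeclareMathOperator{\load}{load}
\DeclareMathOperator{\inj}{inj}

\begin{document}

\begin{frontmatter}

\title{Near-Shortest Paths in Undirected Graphs and on Locally Presented Riemannian Manifolds in Nearly Logarithmic Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Population-based optimization on an abstract Riemannian manifold is limited by the difficulty of relating points that share no normal neighbourhood. We show that such points can be joined by a nearly shortest path using local distance queries and little more memory than it takes to store one point.

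The main result concerns graphs. For an undirected graph with $n$ vertices and polynomially bounded positive integer weights, and for $1/n\le\delta\le 1/2$, we give a deterministic algorithm that finds a walk between two given vertices within a factor $1+\delta$ of the shortest, using $O(\log n\cdot\log(\delta^{-1}\log n))$ bits of memory. For fixed $\delta$ this is $O(\log n\log\log n)$, against the $O(\log^2 n)$ of Savitch's algorithm. For $\delta\le 1/\log n$ the bound is optimal unless Savitch's theorem itself can be improved. The running time is quasi-polynomial. For fixed $\delta$ and $\varepsilon$, a second algorithm approximates the distance in polynomial time with $O(n^{\varepsilon})$ bits.

We apply the result to a region $V$ of a Riemannian manifold covered by finitely many geodesic balls with Lipschitz charts, where only short distances can be queried. Let $\beta$ be the number of bits in the chart coordinates of one point at accuracy $\delta$. Then $O(\beta\log(\beta/\delta))$ bits suffice to output a broken geodesic of length at most $(1+\delta)d_V+\delta$, where $d_V$ is the distance within $V$. On compact manifolds this yields approximate minimizers of the Fr\'echet functional for arbitrarily dispersed populations.
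\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Our starting point is the black-box problem
\begin{align*}
\max_{x\in M} f(x)\quad,
\end{align*}
where $M$ is a Riemannian manifold with no preferred embedding and no global coordinates. A population-based method attacks it with several points at once. To recombine two of them, or to attract one towards another, it needs their distance and a short path between them. Inside a normal neighbourhood both come from the logarithm map. For points further apart, the literature offers two options.

The first is to restrict either the manifold or the algorithm. Riemannian particle swarms \cite{BIA} call the logarithm map on arbitrary pairs of particles, and mixture models built on distances and Fr\'echet means are developed on homogeneous spaces \cite{Chen}. Fong and Ti\v{n}o \cite[Section 9.1]{FT} identify this communication between distant points as the assumption that fails on abstract manifolds. In their experiments on Jacob's ladder, a surface of infinite genus, they substitute a heuristic logarithm that vanishes on distant pairs. Their own method, Extended RSDFO, measures only short distances, and it keeps a record of every centroid it has generated.

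The second option is to recover long distances from short ones, by running Dijkstra's algorithm or fast marching on a discretization \cite{BSLT,KS}. This works on any manifold, but it stores a table whose size grows with the volume of the region. In effect the population becomes a map of the manifold.

This paper asks how much memory is really needed to pass from local to global geometry. Any undirected graph can be thickened into a surface, so the question is at bottom one about undirected graphs. There, \emph{connectivity} can be decided with $O(\log n)$ bits \cite{Reingold}. The \emph{exact distance} is as hard as directed reachability, for which the best known bound is Savitch's $O(\log^2 n)$ from 1970 \cite{Savitch}. An optimizer needs something in between, the \emph{approximate distance}. To our knowledge, no bound below Savitch's was known for it on general undirected graphs, for any constant approximation factor.

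We prove that approximate distance is almost as cheap as connectivity. In the statements below, weights are positive integers bounded by a polynomial in the number $n$ of vertices.
\begin{enumerate}
\item For $1/n\le\delta\le1/2$, a walk within a factor $1+\delta$ of the shortest can be found deterministically with
\begin{align*}
O\bigl(\log n\cdot\log(\delta^{-1}\log n)\bigr)
\end{align*}
bits of memory (Theorem \ref{thm:main}). The running time is $n^{O(\log(\delta^{-1}\log n))}$.
\item For $\delta\le1/\log n$, any asymptotic improvement of this memory bound would improve Savitch's theorem (Proposition \ref{prop:optimal}).
\item For fixed $\delta,\varepsilon>0$, the distance can be approximated within a factor $1+\delta$ in polynomial time with $O(n^\varepsilon)$ bits (Theorem \ref{thm:poly}).
\item Let $V$ be a union of $N$ geodesic balls with $\Lambda$-Lipschitz charts in an $m$-dimensional manifold, with an oracle for short distances, and put $\beta=\log N+m\log(\Lambda m/\delta)$. Then $O(\beta\log(\beta/\delta))$ bits suffice to join two points by a broken geodesic of length at most $(1+\delta)d_V+\delta$, where $d_V$ is their distance within $V$ (Theorem \ref{thm:manifold}). The manifold need not be complete, and its topology is arbitrary.
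\end{enumerate}
These results concern what is possible with little memory. We make no claim about practical running times.

The remainder of the paper is arranged as follows.

In Section \ref{sec:prelim}, we fix the geometric setting and the model of computation.

In Section \ref{sec:earlier}, we review earlier work and explain where Savitch's recursion wastes memory.

In Section \ref{sec:landmarks}, we rank the vertices of a graph and construct a nearly shortest walk whose ranks reflect those of its surroundings.

In Section \ref{sec:split}, we split this walk recursively into pieces whose endpoints are cheap to describe.

In Section \ref{sec:algorithm}, we give the algorithm and prove the main theorem.

In Section \ref{sec:tradeoff}, we discuss optimality and polynomial time.

In Section \ref{sec:manifold}, we return to manifolds and to population-based optimization.

\ref{app:reduction} and \ref{app:poly} contain two deferred proofs.

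\section{Preliminaries}
\label{sec:prelim}

\subsection{Search Regions and the Local Oracle}
\label{sec:regions}

Let $M$ be a connected Riemannian manifold of dimension $m$ with distance $d$, and let $\mathbb{B}$ be the closed unit ball of $\mathbb{R}^m$. A point $x_\alpha\in M$, a linear isometry $E_\alpha:\mathbb{R}^m\to T_{x_\alpha}M$ and a radius $j_\alpha<\inj(x_\alpha)$ determine a chart
\begin{align*}
\rho_\alpha:\mathbb{B}\to M\quad,\qquad \rho_\alpha(v)=\exp_{x_\alpha}(j_\alpha E_\alpha v)\quad,
\end{align*}
whose image is a closed geodesic ball. As in \cite{FT}, a \textbf{search region} is a finite union
\begin{align*}
V=\bigcup_{\alpha=1}^N\rho_\alpha(\mathbb{B})\quad.
\end{align*}
We write $d_V(x,y)$ for the infimum of the lengths of curves from $x$ to $y$ in $V$. It equals $d(x,y)$ if $V=M$, or if $V$ contains a minimizing geodesic from $x$ to $y$.

Since $V$ is compact, we may choose the unit of length so that $\inj>1$ on $V$. We assume that a number $\Lambda\ge1$ is given such that every $\rho_\alpha$ is $\Lambda$-Lipschitz in this unit.

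\begin{definition}
\label{def:oracle}
A \textbf{local oracle} receives two points $x,y\in V$ and an accuracy $\gamma>0$. It returns an integer multiple $\tilde d(x,y)$ of $\gamma$ with
\begin{align*}
\bigl|\tilde d(x,y)-\min(d(x,y),1)\bigr|\le\gamma\quad.
\end{align*}
Each point is either an input point of the algorithm or a pair $(\alpha,v)$ standing for $\rho_\alpha(v)$. Repeating a query gives the same answer.
\end{definition}

The oracle sees only one normal neighbourhood at a time. It is the kind of test that Extended RSDFO uses to reject exploration points \cite[Section 6.3]{FT}.

\subsection{Memory}

We use the standard model of space complexity. The input is read-only, the output is write-only, and \textbf{memory} means the number of bits of working storage. A halting deterministic algorithm with memory $S\ge\log n$ on inputs of size polynomial in $n$ runs in time $2^{O(S)}$. If one algorithm obtains its input by querying another, their memories add.

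Graphs are simple, and undirected unless stated otherwise. We write $\dist$ for the distance in a graph and $B(z,\varrho)$ for the set of vertices at distance at most $\varrho$ from $z$. Logarithms are to base $2$, except for $\ln$.

\section{Shortest Paths with Little Memory}
\label{sec:earlier}

\subsection{Earlier Work}

Savitch's algorithm \cite{Savitch} finds a shortest path by trying every vertex as its midpoint and recursing on the two halves. It has $\log n$ levels and stores $O(\log n)$ bits on each.

For undirected connectivity much better bounds are known. Random walks use logarithmic memory \cite{AKLLR}. Deterministic algorithms with memory $O(\log^{3/2}n)$, $O(\log n\log\log n)$ and $O(\log n)$ are due to Nisan, Szemer\'edi and Wigderson \cite{NSW}, Trifonov \cite{Trifonov} and Reingold \cite{Reingold}. Trade-offs with time are studied in \cite{Kosowski,AJPW}. None of these algorithms guarantees a walk whose length is comparable to the distance.

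Approximation in logarithmic space was studied by Tantau \cite{Tantau}. Nickelsen and Tantau \cite{NT} gave an approximation scheme for shortest paths in graphs of bounded independence number. In polynomial time, undirected connectivity was solved deterministically with memory $n^\varepsilon$ by Barnes and Ruzzo \cite{BR}. For directed reachability, which reduces to exact undirected distance, the best polynomial-time bound we know is $n/2^{\Theta(\sqrt{\log n})}$ \cite{BBRS}.

\subsection{Discussion and Outlook}

Savitch's algorithm records each midpoint by its full name, however close it is to the endpoints. We shall record it by a short name that is meaningful only nearby. Three difficulties arise.
\begin{itemize}
\item \emph{A ball may contain too many vertices for its members to have short names.} We therefore sample a hierarchy of landmarks and use only landmarks as midpoints. A landmark needs to be distinguished only from the few comparable landmarks around it. Visiting landmarks requires detours, and this is why the answer is approximate.
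\item \emph{The density of the graph may vary arbitrarily along the path.} A long name on one level must be paid for by short names on the levels below. This requires a careful choice of both the walk and its midpoints.
\item \emph{A relative name is useless unless its base vertex is known, and we cannot store a base vertex on each level.} We keep a single current vertex, shared by all levels, and make every move reversible.
\end{itemize}

Several ingredients are borrowed. Landmark hierarchies and short detours through them come from the hopsets of Cohen \cite{Cohen} and the constructions of Thorup and Zwick \cite{TZ05,TZ06}; see also \cite{HP}. Landmarks chosen by pairwise independent hashing appear in \cite{NSW}. Naming vertices relative to a base vertex is used by Allender and Lange \cite{AL}, and naming by residues modulo a small prime goes back to \cite{FKS}. Reversible moves on a shared vertex register follow the use of rotation maps in \cite{RVW,Reingold}. What is new here is the extremal walk of Lemma \ref{lem:walk}, the splitting of Lemma \ref{lem:split}, and their combination with the addresses of Section \ref{sec:addresses}.

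\section{Landmarks and a Walk Adapted to Them}
\label{sec:landmarks}

This section has three parts.
\begin{enumerate}
\item In Section \ref{sec:parameters} we reduce to unweighted graphs of degree at most three and fix parameters.
\item In Section \ref{sec:ranks} we assign a rank to each vertex.
\item In Section \ref{sec:walk} we construct the walk.
\end{enumerate}
The ranks and the walk occur only in the analysis. The algorithm never computes them.

\subsection{Reduction and Parameters}
\label{sec:parameters}

\begin{lemma}
\label{lem:reduction}
To prove Theorem \ref{thm:main}, it suffices to treat unweighted graphs of maximum degree at most $3$.
\end{lemma}
\begin{proof}
See \ref{app:reduction}.
\end{proof}

Until the end of Section \ref{sec:algorithm}, $G$ is such a graph on the vertices $0,\dots,n-1$, with $n\ge4$. The edges at each vertex are numbered by \textbf{ports} from $\{1,2,3\}$. We are given vertices $s\ne t$ and $1/n\le\delta\le1/2$. Put $\nu=\lceil\log n\rceil$ and let
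\begin{itemize}
\item $k$ be the least power of two with $k\ge C_0\nu/\delta$, where $C_0\ge64$ is an absolute constant fixed at the end of Section \ref{sec:split};
\item $L$ be the least integer with $k^L>n$;
\item $q$ be the least prime greater than $n$, so that $q\le2n$.
\end{itemize}
Thus $1\le L\le1+\nu/\log k$ and $\log k=O(\nu)$. Our goal is memory $O(\nu\log k)$.

\subsection{Ranks}
\label{sec:ranks}

A \textbf{hash function} is a map $h(v)=(a_1v+a_0)\bmod q$ with $(a_1,a_0)\in\mathbb{Z}_q^2$. For $0\le j<L$ put
\begin{align*}
X_j(h)=\{v: h(v)<q/k^j\}\quad.
\end{align*}
For uniformly random $h$, the events $v\in X_j(h)$ are pairwise independent. Their common probability is $p_j=\lceil q/k^j\rceil/q$, which lies in $[k^{-j},2k^{-j}]$.

\begin{definition}
A vertex $z\in X_j(h)$ is an \textbf{$(h,j)$-landmark} if for every integer $e\ge0$,
\begin{align}
\label{eq:sparse}
\bigl|\bigl(X_j(h)\cap B(z,2^e)\bigr)\setminus\{z\}\bigr|\le k^{1-j}\,|B(z,2^e)|\quad.
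\end{align}
\end{definition}

Every vertex is an $(h,0)$-landmark.

We use the following standard fact about expander walks \cite{AKS,GG}. There is a regular multigraph on $\mathbb{Z}_q^2$, of absolute constant degree and with neighbours computable in memory $O(\log q)$, with this property: for any set of at most half of its vertices, the first $R$ vertices of a random walk with uniform starting point all lie in the set with probability at most $(3/4)^{R-1}$. One may take the twelfth power of the Margulis--Gabber--Galil graph; see \cite[Theorems 3.6 and 8.2]{HLW}.

Put $R=8\nu+1$. A \textbf{seed} is a walk $h_1,\dots,h_R$ in this multigraph, read as a sequence of hash functions. A seed occupies $O(\nu)$ bits, and each $h_r(v)$ can be computed from it in memory $O(\nu)$.

Given a seed, the \textbf{rank} $\rk(z)$ of a vertex $z\notin\{s,t\}$ is the largest $j<L$ such that $z$ is an $(h_r,j)$-landmark for some $r$. We set $\rk(s)=\rk(t)=L$.

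\begin{lemma}
\label{lem:seed}
There is a seed such that, for every $i\ge0$, every ball whose vertices all have rank at most $i$ contains fewer than $k^{i+2}$ vertices.
\end{lemma}

\begin{proof}
Let $U$ be a set of at least $k^{j+1}$ vertices, which forces $j<L$. Let $h$ be uniformly random and put $\mu=p_j|U|\ge k\ge16$. By Chebyshev's inequality,
\begin{align*}
\Pr\bigl[\,|U\cap X_j(h)|<\mu/2\,\bigr]\le4/\mu\le1/4\quad.
\end{align*}
Conditioned on $z\in X_j(h)$, the left side of \eqref{eq:sparse} has expectation at most $2k^{-j}|B(z,2^e)|$. So \eqref{eq:sparse} fails for a given $e$ with probability at most $2/k$. The ball does not change once $e\ge\nu$. Hence $z$ fails to be an $(h,j)$-landmark with conditional probability at most $2(\nu+1)/k\le1/8$.

By Markov's inequality, the number of vertices of $U\cap X_j(h)$ that are not $(h,j)$-landmarks is at least $\mu/2$ with probability at most $1/4$. Therefore $U$ contains an $(h,j)$-landmark for at least half of all $h$.

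For a random seed, $U$ thus contains no vertex of rank at least $j$ with probability at most $(3/4)^{8\nu}<n^{-3}$. There are at most $n^2$ balls and at most $n$ values of $j$. So for some seed, every ball with at least $k^{j+1}$ vertices contains a vertex of rank at least $j$, for every $j$. Take $j=i+1$.
\end{proof}

For the analysis we fix a seed as in Lemma \ref{lem:seed}.

\subsection{A Walk that Reflects Its Surroundings}
\label{sec:walk}

A shortest path may pass close to vertices of high rank without meeting any. The next lemma removes this behaviour for all ranks and all scales at once. Put
\begin{align*}
\eta=\frac{\delta}{3L(1+\ln4n)}\quad.
\end{align*}

\begin{lemma}
\label{lem:walk}
Suppose that $s$ and $t$ are connected. There is a walk $s=w_0,w_1,\dots,w_\ell=t$ with $\ell\le(1+\delta/3)\dist(s,t)$ and the following property. For every position $u$ and every vertex $z$ in the component of $s$, there is a position $u'$ with
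\begin{align*}
\rk(w_{u'})\ge\rk(z)\qquad\text{and}\qquad|u-u'|\le\frac3\eta\,\dist(w_u,z)\quad.
\end{align*}
\end{lemma}

\begin{proof}
Let $\phi(x)=x\ln x$, with $\phi(0)=0$. For $a,b>0$ the quantity
\begin{align*}
\phi(a+b)-\phi(a)-\phi(b)=a\ln(1+b/a)+b\ln(1+a/b)
\end{align*}
increases in each variable and equals $2a\ln2$ when $a=b$. Hence
\begin{align}
\label{eq:superadd}
\phi(a)+\phi(b)\le\phi(a+b)-\min(a,b)\qquad(a,b\ge0)\quad.
\end{align}
Moreover $\phi'\le D:=1+\ln4n$ on $(0,4n]$, and $\eta LD=\delta/3$.

Let $W$ be a walk from $s$ to $t$ of length $\ell$. For $1\le j\le L$, the positions of rank at least $j$ include $0$ and $\ell$, and they cut $[0,\ell]$ into intervals, the \emph{$j$-gaps}. Define
\begin{align*}
\Phi(W)=\ell+\eta\sum_{j=1}^L\ \sum_{j\text{-gaps }J}\phi(|J|)\quad,
\end{align*}
where $|J|$ is the length of $J$. Since $\Phi(W)\ge\ell$, some walk $W$ minimizes $\Phi$. Comparison with a shortest path gives
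\begin{align*}
\ell\le\Phi(W)\le(1+\eta L\ln n)\dist(s,t)\le(1+\delta/3)\dist(s,t)\le2n\quad.
\end{align*}

Fix $u$ and $z$, and put $j=\rk(z)$ and $\varrho=\dist(w_u,z)\le n$. If $\rk(w_u)\ge j$, take $u'=u$. Otherwise $j\ge1$, and $u$ divides a $j$-gap into parts of lengths $a,b>0$. Form $W'$ by inserting at position $u$ a shortest path to $z$ followed by its reverse.

Consider any level between $1$ and $L$. On that level, one gap of some length $g$ is replaced by gaps of total length $g+2\varrho\le4n$, where $g=0$ if $u$ is a cut point of the level. By \eqref{eq:superadd}, the sum on this level grows by at most $\phi(g+2\varrho)-\phi(g)\le2\varrho D$.

On level $j$ the visit to $z$ is a cut point. So the new gaps contribute at most
\begin{align*}
\phi(a+\varrho)+\phi(b+\varrho)\le\phi(a)+\phi(b)+2\varrho D\le\phi(a+b)-\min(a,b)+2\varrho D\quad.
\end{align*}
By minimality of $W$,
\begin{align*}
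0\le\Phi(W')-\Phi(W)\le2\varrho+2\varrho\,\eta LD-\eta\min(a,b)\le3\varrho-\eta\min(a,b)\quad.
\end{align*}
Take for $u'$ the nearer end of the $j$-gap.
\end{proof}

\section{Splitting the Walk}
\label{sec:split}

Fix the walk of Lemma \ref{lem:walk}. The rank of a position $u$ means $\rk(w_u)$. In this section we choose the midpoints of the recursion, using only the sequence of ranks along the walk.\subsection{Costs and Loads}

An \textbf{interval} is $I=[a,b]$ with integers $0\le a<b\le\ell$, and $|I|=b-a$. Put $\kappa=\lceil18/\eta\rceil$.

\begin{definition}
The \textbf{ambient rank} $\amb(I)$ is the largest rank of a position in $[a-\kappa|I|,\,b+\kappa|I|]\cap[0,\ell]$. The \textbf{cost} of $I$ is
\begin{align*}
c(I)=\amb(I)-\min\bigl(\rk(w_a),\rk(w_b)\bigr)+1\ \in\{1,\dots,L+1\}\quad.
\end{align*}
\end{definition}

Lemma \ref{lem:filter} will show that the endpoints of $I$ have local names of $O(c(I)\log k)$ bits. Note that $\amb(J)\le\amb(I)$ whenever $J\subseteq I$.

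\begin{definition}
A \textbf{splitting} of $I$ is a binary tree of intervals with root $I$, in which the leaves have length $1$ and every other node $[a,b]$ has children $[a,u]$ and $[u,b]$ for some $a<u<b$. The \textbf{charge} of an internal node is the larger of the costs of its two children. The \textbf{load} of the splitting is the largest sum of charges along a branch. We write $\load(I)$ for the least load of a splitting of $I$.
\end{definition}

Suppose that $I$ is cut into at most $2^h$ consecutive parts, and that every union of consecutive parts has cost at most $c$. A balanced binary tree over the parts shows that
\begin{align}
\label{eq:balanced}
\load(I)\le hc+\max_{\text{parts }J}\load(J)\quad.
\end{align}

\subsection{A Splitting of Small Load}

Put $T=\lceil\log(1+4\kappa\log2n)\rceil$ and $A=4T+4$.

\begin{lemma}
\label{lem:split}
$\load([0,\ell])\le AL+4+2\log\ell$.
\end{lemma}

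\begin{proof}
Let $i\ge0$ be an integer and $\tau\in\{1,2,4,\dots\}$. We say that an interval $I$ with $\amb(I)\le i$ has
\begin{itemize}
\item type $\mathsf P(i,\tau)$ (plain) if both endpoints have rank greater than $i-\tau$;
\item type $\mathsf H(i,\tau)$ (hollow) if both endpoints have rank greater than $i-2\tau$ and all interior positions have rank at most $i-\tau$.
\end{itemize}
We prove the two bounds
\begin{align}
\load(I)&\le Ai+4\tau+2\log|I| &&\text{for type }\mathsf P(i,\tau)\quad,\label{eq:P}\\
\load(I)&\le Ai-2T\tau+2\log|I| &&\text{for type }\mathsf H(i,\tau)\text{ and }|I|\ge2\quad.\label{eq:H}
\end{align}
The lemma follows, because $[0,\ell]$ has type $\mathsf P(L,1)$.

Intervals of length $1$ have load $0$, so let $I=[a,b]$ have length at least $2$. We use induction on $|I|$. For a fixed $I$, we first prove \eqref{eq:H} by downward induction on $\tau$. This is legitimate because an interior position has nonnegative rank, which forces $\tau\le i$. We then prove \eqref{eq:P} by upward induction on $\tau$. Parts of length $0$ are always discarded.

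\medskip
\noindent\textbf{Case 1: type $\mathsf H(i,\tau)$.}
For each $e\ge0$, consider the interior positions whose distance to the nearer end of $I$ lies in $[2^e,2^{e+1})$. They form at most two blocks, each of at most $2^e$ consecutive positions. Divide each block into at most $\kappa$ \emph{windows} of at most $\lceil2^e/\kappa\rceil$ consecutive positions. Altogether there are at most $2\kappa\log|I|$ windows.

An interval $J$ contained in one such window has $\kappa|J|<2^e$. So only interior positions of $I$ enter the definition of $\amb(J)$, and $\amb(J)\le i-\tau$.

Mark the positions of rank greater than $i-2\tau$. Cut $I$ at the first and the last marked position of every window that has one. This gives at most $2^T$ parts. All their endpoints are marked, so every union of consecutive parts has cost at most $2\tau$. By \eqref{eq:balanced}, it suffices to show that each part $J$ satisfies
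\begin{align*}
\load(J)\le Ai-4T\tau+2\log|I|\quad.
\end{align*}
\begin{itemize}
\item If $|J|=1$, this holds because $\tau\le i$ and $A\ge4T$.
\item If $J$ lies in a window, it is shorter than $I$ and has type $\mathsf P(i-\tau,\tau)$. Apply \eqref{eq:P} and use $A(i-\tau)+4\tau=Ai-4T\tau$.
\item Otherwise $J$ has no marked interior position, so it has type $\mathsf H(i,2\tau)$. Apply \eqref{eq:H}.
\end{itemize}

\medskip
\noindent\textbf{Case 2: type $\mathsf P(i,1)$.}
Both endpoints have rank $i$. Let $a'$ be the last position of rank $i$ in $[a,(a+b)/2]$, and let $b'$ be the first one in $[(a+b)/2,b]$. Cut $I$ at $a'$ and $b'$.

The outer parts have type $\mathsf P(i,1)$ and length at most $|I|/2$, so their loads are at most $Ai+2+2\log|I|$. The middle part has type $\mathsf H(i,1)$, so its load is at most $Ai+2\log|I|$. Every union of consecutive parts has cost $1$. Now \eqref{eq:balanced} with $h=2$ gives \eqref{eq:P}.

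\medskip
\noindent\textbf{Case 3: type $\mathsf P(i,2\tau)$.}
If no position of $I$ has rank greater than $i-\tau$, then $I$ has type $\mathsf H(i,\tau)$ and \eqref{eq:H} suffices. Otherwise cut $I$ at the first and the last such position.

The outer parts have type $\mathsf H(i,\tau)$ and the middle part has type $\mathsf P(i,\tau)$. So all parts have load at most $Ai+4\tau+2\log|I|$. Every union of consecutive parts has cost at most $2\tau$. Now \eqref{eq:balanced} with $h=2$ gives $\load(I)\le Ai+8\tau+2\log|I|$, which is \eqref{eq:P} for $2\tau$.
\end{proof}

We can now fix the constants. Since $L\le1+\nu$, we have $\kappa=O(\nu^2/\delta)$ and $T=O(\log(\nu/\delta))$. Also $L\le1+\nu/\log(\nu/\delta)$ and $\log(\nu/\delta)\le2\nu$. None of these estimates depends on $C_0$. Hence there is an absolute integer $C_1$, independent of $C_0$, such that
\begin{align}
\label{eq:budget}
\load([0,\ell])\le S^*:=C_1\nu\quad.
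\end{align}
Take $C_0=\max(64,12C_1)$. Then $S^*\le k$ and
\begin{align}
\label{eq:rounding}
(1+2/k)^{S^*}\le\exp(\delta/6)\le1+\delta/3\quad.
\end{align}

\section{A Reversible Midpoint Algorithm}
\label{sec:algorithm}

The algorithm keeps one current vertex, the \textbf{pebble}, which all levels of the recursion share. The section proceeds in three steps.
\begin{enumerate}
\item In Section \ref{sec:addresses} we define addresses, which are short descriptions of long moves.
\item In Section \ref{sec:execution} we show how to execute an address with little memory.
\item In Section \ref{sec:correctness} we show that some address describes a nearly shortest route from $s$ to $t$.
\end{enumerate}
The first two steps hold for every seed.

\subsection{Addresses}
\label{sec:addresses}

Lengths are stored in floating point. Let $\mathcal L$ be the set of integers $\mu2^e\le4n$, where $1\le\mu\le k$ and $e\ge0$ are integers. An element of $\mathcal L$ occupies $O(\log k)$ bits. Rounding a positive integer up to the form $\mu2^e$ multiplies it by at most $1+2/k$.

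\begin{definition}
Let $c\ge1$. A \textbf{filter of order $c$} is one of the following.
\begin{enumerate}
\item The symbol $\mathsf s$, which accepts only $s$, or the symbol $\mathsf t$, which accepts only $t$.
\item A tuple of integers $(r,j,p,\xi)$ with $1\le r\le R$, $0\le j<L$ and $0\le\xi<p\le k^{2c+6}$. It accepts $v$ if $v\in X_j(h_r)$ and $v\equiv\xi\pmod p$.
\end{enumerate}
\end{definition}

\begin{definition}
For $1\le c\le L+1$, the set $\mathcal A_c$ of \textbf{addresses of order $c$} consists of the following.
\begin{enumerate}
\item The \emph{elementary} addresses $\sigma=(\pi,\pi')\in\{1,2,3\}^2$. Such an address has length $\lambda(\sigma)=1$ and reverse $\bar\sigma=(\pi',\pi)$.
\item The \emph{compound} addresses $\sigma=(F,F',\lambda,c')$, where $F,F'$ are filters of order $c$, $\lambda\in\mathcal L$ and $1\le c'\le L+1$. Such an address has length $\lambda(\sigma)=\lambda$ and reverse $\bar\sigma=(F',F,\lambda,c')$.
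\end{enumerate}
A pair $(\sigma_1,\sigma_2)$ is \textbf{admissible} for $(F,F',\lambda,c')$ if $\sigma_1,\sigma_2\in\mathcal A_{c'}$ and $\lambda(\sigma_1)+\lambda(\sigma_2)\le\lambda$.
\end{definition}

The sets $\mathcal A_c$ increase with $c$ and are closed under reversal. An element of $\mathcal A_c$ occupies $O(c\log k)$ bits. A compound address does not contain its two halves. It only states the order $c'$ at which to search for them.

For each address $\sigma$ and each integer \textbf{budget} $S\ge0$, we define a partial injection $\Pi^\sigma_S$ on the vertices, by induction on $S$.

If $\sigma=(\pi,\pi')$, then $\Pi^\sigma_S(x)=y$ when $x$ and $y$ are joined by an edge with port $\pi$ at $x$ and port $\pi'$ at $y$.

If $\sigma=(F,F',\lambda,c')$, we first define a relation $\mathcal R^\sigma_S$. It is empty if $S<c'$. Otherwise it consists of the pairs $(x,y)$ such that $F$ accepts $x$, $F'$ accepts $y$, and
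\begin{align}
\label{eq:relation}
y=\Pi^{\sigma_2}_{S-c'}\bigl(\Pi^{\sigma_1}_{S-c'}(x)\bigr)\quad\text{for some admissible }(\sigma_1,\sigma_2)\quad.
\end{align}
Then $\Pi^\sigma_S(x)=y$ means that $(x,y)\in\mathcal R^\sigma_S$, and that no other pair in $\mathcal R^\sigma_S$ has first entry $x$ or second entry $y$.

\begin{lemma}
\label{lem:sound}
The map $\Pi^{\bar\sigma}_S$ is the inverse of $\Pi^\sigma_S$. If $\Pi^\sigma_S(x)=y$, or if $\sigma$ is compound and $(x,y)\in\mathcal R^\sigma_S$, then $\dist(x,y)\le\lambda(\sigma)$.
\end{lemma}

\begin{proof}
Both claims are clear for elementary addresses. For compound addresses, use induction on $S$. A pair $(\sigma_1,\sigma_2)$ is admissible for $\sigma$ exactly when $(\bar\sigma_2,\bar\sigma_1)$ is admissible for $\bar\sigma$. Hence $\mathcal R^{\bar\sigma}_S$ is the transpose of $\mathcal R^\sigma_S$. The uniqueness condition is symmetric, which gives the first claim. The second follows from \eqref{eq:relation} and the triangle inequality.
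\end{proof}

\subsection{Executing an Address}
\label{sec:execution}

We construct a procedure $\textsc{Move}(S,\sigma)$ with the following behaviour. Suppose that the pebble is at $x$. If $\Pi^\sigma_S(x)$ is defined, the procedure moves the pebble there and succeeds. Otherwise it fails, and the pebble ends at $x$.

For $\sigma=(F,F',\lambda,c')$ with $S\ge c'$, we use three subroutines. In them, every recursive call to \textsc{Move} has budget $S-c'$.
\begin{itemize}
\item $\textsc{Try}(\sigma;\sigma_1,\sigma_2)$ tests $F$, calls \textsc{Move} on $\sigma_1$, calls \textsc{Move} on $\sigma_2$, and tests $F'$. It succeeds if all four steps do. At the first failure it takes back the moves already made, by calling \textsc{Move} on their reverses in the opposite order, and fails.
\item $\textsc{Undo}(\sigma_1,\sigma_2)$ is used after a successful \textsc{Try}. It calls \textsc{Move} on $\bar\sigma_2$ and then on $\bar\sigma_1$.
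\item $\textsc{Single}(\sigma)$ does the following for each bit position $\iota=1,\dots,\nu$. It runs \textsc{Try} on every admissible pair in turn. After each success it notes the $\iota$-th bit of the current vertex and calls \textsc{Undo}. It returns true if, for every $\iota$, exactly one of the values $0$ and $1$ was noted.
\end{itemize}

\begin{algorithm}[hbt]
\caption{$\textsc{Move}(S,\sigma)$}
\label{alg:move}
\KwData{A budget $S$ and an address $\sigma$. The seed and the pebble are global.}
\If{$\sigma=(\pi,\pi')$ is elementary}{
if the edge at port $\pi$ exists and arrives at port $\pi'$, cross it and \Return success; otherwise \Return failure\;
}
Write $\sigma=(F,F',\lambda,c')$\;
\lIf{$S<c'$}{\Return failure}
\lIf{$\textsc{Single}(\sigma)$ is false}{\Return failure}\label{line:forward}
Run \textsc{Try} on the admissible pairs until one succeeds, and keep that pair $(\sigma_1,\sigma_2)$\;\label{line:go}
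\lIf{$\textsc{Single}(\bar\sigma)$ is true}{\Return success}\label{line:backward}
$\textsc{Undo}(\sigma_1,\sigma_2)$ and \Return failure\;
\end{algorithm}

\begin{proposition}
\label{prop:move}
For $S\le S^*$, Algorithm \ref{alg:move} has the stated behaviour and uses memory $O(S\log k+\nu)$. If $\Pi^\sigma_S(x)=y$, a walk from $x$ to $y$ of length at most $\lambda(\sigma)$ can be output within the same memory.
\end{proposition}

\begin{proof}
We prove correctness by induction on $S$. By Lemma \ref{lem:sound}, the reverse of a successful move succeeds and restores the pebble. So $\textsc{Single}(\sigma)$ leaves the pebble at its starting vertex $x$. Its successful trials end at precisely the vertices $y$ with $(x,y)\in\mathcal R^\sigma_S$.

A set of binary strings has exactly one element if and only if each bit takes exactly one value on it. Hence $\textsc{Single}(\sigma)$ tests whether there is exactly one such $y$. If so, the algorithm moves the pebble to $y$. There, $\textsc{Single}(\bar\sigma)$ tests whether $x$ is the only vertex related to $y$. If it is not, the stored pair takes the pebble back to $x$. This is the definition of $\Pi^\sigma_S$.

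While a recursive call is running, its caller stores only
\begin{itemize}
\item a constant number of addresses from $\mathcal A_{c'}$, including the argument of the call;
\item the budget, one bit position and a constant number of flags.
\end{itemize}
This is $O(c'\log k)$ bits, and no vertex is among them. The call has budget $S-c'$. So the values $c'\ge1$ along the recursion stack sum to at most $S$, and the stack occupies $O(S\log k)$ bits.

The pebble, the seed and the initial address take $O(\nu)$ bits, because $(L+1)\log k=O(\nu)$. Testing a filter, comparing lengths and crossing an edge involve no recursion. They share a single scratch area of $O(\nu)$ bits.

To output a walk for a compound address, find a successful pair, undo it, and then recursively output walks for $\sigma_1$ and $\sigma_2$. For an elementary address, cross the edge and print the new vertex. The length is at most $\lambda(\sigma)$ by induction, and the memory bound is unchanged.
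\end{proof}

\subsection{Existence of a Good Address}
\label{sec:correctness}

We now use the seed of Lemma \ref{lem:seed} and the walk of Lemma \ref{lem:walk}.

\begin{lemma}
\label{lem:filter}
Let $I=[a,b]$ be an interval and $z\in\{w_a,w_b\}$. Some filter of order $c(I)$ accepts $z$ and no other vertex of $B(z,3|I|)$.
\end{lemma}

\begin{proof}
If $z\in\{s,t\}$, use the corresponding symbol. Otherwise put $j=\rk(z)$ and choose $r$ such that $z$ is an $(h_r,j)$-landmark. Choose $e$ with $3|I|\le2^e<6|I|$.

Let $v\in B(z,2^e)$. By Lemma \ref{lem:walk}, some position within $18|I|/\eta\le\kappa|I|$ of an end of $I$ has rank at least $\rk(v)$. Hence $\rk(v)\le\amb(I)$. Lemma \ref{lem:seed} now gives $|B(z,2^e)|<k^{\amb(I)+2}$. By \eqref{eq:sparse}, the number of vertices $v\ne z$ in $X_j(h_r)\cap B(z,2^e)$ is at most
\begin{align*}
k^{\amb(I)-j+3}\le k^{c(I)+2}\quad.
\end{align*}

For each such $v$, the nonzero integer $v-z$ has at most $\nu<k$ prime factors. So one of the first $k^{c(I)+3}$ primes, say $p$, divides none of these differences. The $i$-th prime is at most $i^2$ for $i\ge2$, so $p\le k^{2c(I)+6}$. The filter $(r,j,p,z\bmod p)$ has the required property.
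\end{proof}

\begin{proposition}
\label{prop:complete}
If $s$ and $t$ are connected, there is $\sigma\in\mathcal A_{L+1}$ with $\Pi^\sigma_{S^*}(s)=t$ and $\lambda(\sigma)\le(1+\delta)\dist(s,t)$.
\end{proposition}

\begin{proof}
By \eqref{eq:budget}, $[0,\ell]$ has a splitting of load at most $S^*$. For a node $I=[a,b]$, let $S_I\le S^*$ be the load of the subtree rooted at $I$. Working upwards from the leaves, we construct $\sigma_I\in\mathcal A_{c(I)}$ such that
\begin{align}
\label{eq:induction}
\lambda(\sigma_I)\le(1+2/k)^{S_I}|I|\qquad\text{and}\qquad\Pi^{\sigma_I}_S(w_a)=w_b\ \text{ for all }S\ge S_I\quad.
\end{align}

For a leaf, take the elementary address of the edge from $w_a$ to $w_b$.

Let $I$ have children $I_1,I_2$ and charge $c'$, so that $S_I=c'+\max(S_{I_1},S_{I_2})$. Let $\lambda$ be $\lambda(\sigma_{I_1})+\lambda(\sigma_{I_2})$ rounded up to floating point. Since $c'\ge1$, this satisfies the inequality in \eqref{eq:induction}. By \eqref{eq:rounding}, $\lambda\le2|I|\le4n$, so $\lambda\in\mathcal L$. Let $F$ and $F'$ be the filters of Lemma \ref{lem:filter} for $w_a$ and $w_b$, and put
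\begin{align*}
\sigma_I=(F,F',\lambda,c')\quad.
\end{align*}

Let $S\ge S_I$. The pair $(\sigma_{I_1},\sigma_{I_2})$ is admissible for $\sigma_I$, and the budget $S-c'$ suffices for both of its members. Hence $(w_a,w_b)\in\mathcal R^{\sigma_I}_S$.

Suppose that $(w_a,y)\in\mathcal R^{\sigma_I}_S$. By Lemma \ref{lem:sound}, $\dist(w_a,y)\le2|I|$, so $y\in B(w_b,3|I|)$. Since $F'$ accepts $y$, we get $y=w_b$. In the same way, $(x,w_b)\in\mathcal R^{\sigma_I}_S$ implies $x=w_a$. This proves \eqref{eq:induction}.

At the root, \eqref{eq:rounding} and Lemma \ref{lem:walk} give
\begin{align*}
\lambda(\sigma_{[0,\ell]})\le(1+\delta/3)^2\dist(s,t)\le(1+\delta)\dist(s,t)\quad.
\end{align*}
\end{proof}

\begin{theorem}
\label{thm:main}
There is a deterministic algorithm with the following property. Its input is an undirected graph with $n$ vertices and positive integer weights bounded by a polynomial in $n$, two vertices $s,t$, and a number $1/n\le\delta\le1/2$. It outputs a walk from $s$ to $t$ of weight at most $(1+\delta)\dist(s,t)$, or correctly reports that $s$ and $t$ are not connected. It uses
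\begin{align*}
O\bigl(\log n\cdot\log(\delta^{-1}\log n)\bigr)
\end{align*}
bits of memory, and hence time $n^{O(\log(\delta^{-1}\log n))}$.
\end{theorem}

\begin{proof}
The case $s=t$ is trivial, and Lemma \ref{lem:reduction} puts us in the setting above. Run through all seeds and all $\sigma\in\mathcal A_{L+1}$. For each choice, place the pebble on $s$, call $\textsc{Move}(S^*,\sigma)$, and test whether the pebble is on $t$. Among the choices that pass, keep one with the least $\lambda(\sigma)$. At the end, output its walk as in Proposition \ref{prop:move}.

If $s$ and $t$ are not connected, no choice passes, by Lemma \ref{lem:sound}. Otherwise Proposition \ref{prop:complete} shows that the walk has length at most $(1+\delta)\dist(s,t)$.

The outer loops use $O(\nu)$ bits. Each call uses $O(S^*\log k+\nu)=O(\nu\log(\nu/\delta))$ bits.
\end{proof}

\begin{remark}
The proof uses in two essential ways that the graph is undirected. In Lemma \ref{lem:walk}, a detour to a landmark can return at the same price. In Algorithm \ref{alg:move}, a move can be taken back, so no level has to remember where it started.
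\end{remark}

\section{Memory against Accuracy and Time}
\label{sec:tradeoff}

\subsection{Dependence on the Accuracy}

For $\delta\le1/\log n$, the bound of Theorem \ref{thm:main} is $O(\log n\log(1/\delta))$. The standard layering reduction shows that improving it is at least as hard as improving Savitch's theorem.

\begin{proposition}
\label{prop:optimal}
Let $h=h(n)$ be an integer with $2\le h\le n$, computable in logarithmic memory. Suppose that distances in unweighted undirected graphs with $n(h+1)$ vertices can be approximated deterministically within a factor $1+1/h$ in memory $S(n)\ge\log n$. Then directed reachability on $n$ vertices can be decided in memory $O(S(n)\log n/\log h)$. In particular, $S(n)=o(\log n\log h)$ would give memory $o(\log^2n)$.
\end{proposition}

\begin{proof}
Let $H$ be a directed graph. Form an undirected graph on the pairs $(v,i)$, $0\le i\le h$, by joining $(v,i)$ to $(v',i+1)$ whenever $v=v'$ or $v\to v'$ is an arc.

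The distance from $(x,0)$ to $(y,h)$ is $h$ if $y$ is reachable from $x$ in at most $h$ steps. Otherwise it is at least $h+2$, by parity. An approximation within $1+1/h$ distinguishes the two cases.

So the arcs of the graph of $h$-step reachability in $H$ can be computed from those of $H$ in memory $O(S(n))$. Iterating this construction $\lceil\log n/\log h\rceil$ times gives the transitive closure.
\end{proof}

\subsection{Polynomial Time}

For fixed $\delta$, Theorem \ref{thm:main} takes time $n^{O(\log\log n)}$. With more memory the time becomes polynomial. The proof is simpler than that of Theorem \ref{thm:main} and independent of it. It combines the recursive landmarks of \cite{BR,NSW} with the detour argument used for hopsets \cite{Cohen,TZ06}.

\begin{theorem}
\label{thm:poly}
Fix $\varepsilon,\delta\in(0,1/2]$. For undirected graphs with $n$ vertices and polynomially bounded positive integer weights, a number between $\dist(s,t)$ and $(1+\delta)\dist(s,t)$ can be computed deterministically with $O(n^\varepsilon)$ bits of memory in time $n^{O(\varepsilon^{-1}\log(1/(\varepsilon\delta)))}$.
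\end{theorem}
\begin{proof}
See \ref{app:poly}.
\end{proof}

\section{Beyond Normal Neighbourhoods}
\label{sec:manifold}

We return to a search region $V$ with $N$ charts, Lipschitz bound $\Lambda$ and a local oracle, as in Section \ref{sec:regions}. Let $\delta\le1/2$ be a power of two, and put
\begin{align*}
\gamma=\delta/64\quad,\qquad\beta=\log N+m\log(\Lambda m/\delta)\quad.
\end{align*}

Let $\theta$ be the largest power of two with $\theta\le\gamma/(\Lambda m)$. The \textbf{grid} consists of the pairs $(\alpha,v)$ with $v\in\theta\mathbb{Z}^m\cap\mathbb{B}$. A grid point occupies $O(\beta)$ bits. Rounding coordinates towards zero shows that every point of $V$ is joined to a grid point by a curve in $V$ of length at most $\gamma$.

\subsection{Nearly Shortest Broken Geodesics}

\begin{theorem}
\label{thm:manifold}
Let $x,y\in V$ with $d_V(x,y)<\infty$. Using only the local oracle and $O(\beta\log(\beta/\delta))$ bits of memory, a deterministic algorithm outputs a number $\lambda(x,y)$ and a sequence $x=z_0,z_1,\dots,z_K=y$ such that $d(z_{i-1},z_i)<1$ for all $i$ and
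\begin{align}
\label{eq:manifold}
d(x,y)\le\sum_{i=1}^Kd(z_{i-1},z_i)\le\lambda(x,y)\le(1+\delta)\,d_V(x,y)+\delta\quad.
\end{align}
In particular, consecutive points are joined by unique minimizing geodesics.
\end{theorem}

\begin{proof}
Form a graph on the grid together with $x$ and $y$. Query each unordered pair in a fixed order, with accuracy $\gamma$. Join $z$ and $z'$ if $\tilde d(z,z')\le3/4$, and give this edge the weight $\tilde d(z,z')+2\gamma$.

For such an edge, $d(z,z')<1$ and the weight lies between $d(z,z')+\gamma$ and $d(z,z')+3\gamma$. In units of $\gamma$, the weights are positive integers at most $1/\gamma$. The number $n$ of vertices satisfies $1/\gamma\le n\le2^{O(\beta)}$. The graph is never stored, since each edge can be queried when it is needed.

Take a curve in $V$ from $x$ to $y$ of length $\ell$. Divide it into $K'=\lfloor2\ell\rfloor+1$ equal arcs, and move each interior division point to a grid point within $\gamma$. Consecutive points are then at distance at most $\ell/K'+2\gamma\le1/2+2\gamma$. So they coincide or are joined by an edge of weight at most $\ell/K'+5\gamma$. Taking the infimum over curves gives
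\begin{align*}
\dist(x,y)\le(1+10\gamma)\,d_V(x,y)+5\gamma\quad.
\end{align*}

Apply Theorem \ref{thm:main} with accuracy $\delta/2$, and let $\lambda(x,y)$ be the weight of the resulting walk. Since $(1+\delta/2)(1+10\gamma)\le1+\delta$ and $5\gamma(1+\delta/2)\le\delta$, we obtain \eqref{eq:manifold}.
\end{proof}

If the graph contains no walk from $x$ to $y$, we set $\lambda(x,y)=\infty$. Then $d(x,y)\le\lambda(x,y)\le(1+\delta)d_V(x,y)+\delta$ holds for all $x,y\in V$.

\subsection{Recombination and Search without an Archive}

Let $y_1,\dots,y_P$ be a population, with weights $\varphi_i\ge0$ summing to $1$. Its weighted Fr\'echet means are the minimizers of
\begin{align*}
\Psi(z)=\Bigl(\sum_{i=1}^P\varphi_i\,d(z,y_i)^2\Bigr)^{1/2}\quad.
\end{align*}
On a complete manifold, the means of two points $x,y$ with weights $1-\varphi$ and $\varphi$ are the points $\exp_x(\varphi v)$, where $v$ is the initial velocity of a minimizing geodesic that reaches $y$ at time $1$. So minimizing $\Psi$ covers both weighted recombination and the attraction of one particle towards another.

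\begin{corollary}
Suppose that $V=M$. Let the population be given as read-only input, with $P\le2^{O(\beta)}$ and with weights that are binary fractions of $O(\beta)$ bits. With the local oracle and memory $O(\beta\log(\beta/\delta))$, one can compute a point $z$ with
\begin{align*}
\Psi(z)\le(1+\delta)\min_M\Psi+2\delta\quad.
\end{align*}
\end{corollary}

\begin{proof}
Define $\tilde\Psi$ like $\Psi$, with $\lambda$ in place of $d$. By \eqref{eq:manifold} and Minkowski's inequality, $\Psi\le\tilde\Psi\le(1+\delta)\Psi+\delta$. Scan the grid and keep a minimizer of $\tilde\Psi^2$. The function $\Psi$ is $1$-Lipschitz, so some grid point has $\Psi\le\min_M\Psi+\gamma$. The claim follows from $(1+\delta)\gamma\le\delta$.
\end{proof}

On a non-compact manifold such as Jacob's ladder, it is natural to search within a given distance of the starting point.

\begin{corollary}
Let $\varrho>0$ be a binary fraction of $O(\beta)$ bits, and suppose that $V$ contains the open metric ball $U$ of radius $\varrho$ about $x$. Let $f:M\to\mathbb{R}$ be $1$-Lipschitz and accessible by comparing its values at two points. With the local oracle and memory $O(\beta\log(\beta/\delta))$, one can find a point $z$ with
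\begin{align*}
f(z)\ge\sup_Uf-\delta\qquad\text{and}\qquad d(x,z)\le(1+\delta)\varrho+2\delta\quad.
\end{align*}
The function $f$ is never queried further than this from $x$.
\end{corollary}

\begin{proof}
Scan the grid points $z$ with $\lambda(x,z)\le(1+\delta)\varrho+2\delta$, and keep the best one. Every $y\in U$ is joined to $x$ by a curve of length less than $\varrho$, and such a curve stays in $U$. So there is a grid point $z$ with $d(y,z)\le\gamma$ and $d_V(x,z)\le\varrho+\gamma$. By \eqref{eq:manifold} this point is scanned, and $f(z)\ge f(y)-\gamma$.
\end{proof}

\begin{remark}
We approximate lengths and values of $\Psi$. We do not approximate the tangent vector $\log_xy$ itself, which is discontinuous across the cut locus.
\end{remark}

\section{Conclusion}

We asked how much memory it takes for distant points of an abstract search space to communicate through local computations. The findings are as follows.
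\begin{enumerate}
\item \textbf{Undirected graphs.} With polynomially bounded weights and fixed accuracy, nearly shortest paths can be found deterministically in memory $O(\log n\log\log n)$. This is within a factor $O(\log\log n)$ of the memory needed to store one vertex.

\item \textbf{Accuracy and time.} For $1/n\le\delta\le1/\log n$, the memory is $O(\log n\log(1/\delta))$, and it cannot be reduced asymptotically without improving Savitch's theorem. For fixed $\delta$ and $\varepsilon$, the distance can be approximated in polynomial time with memory $O(n^\varepsilon)$.

\item \textbf{Abstract manifolds.} On a finite union of geodesic balls with Lipschitz charts, short distance queries are enough to build nearly shortest broken geodesics. Neither a formula for the logarithm map nor a stored table of the region is needed. The price is quasi-polynomial time in the size of the grid.
\end{enumerate}

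Two questions remain open. We do not know whether the factor $\log\log n$ can be removed for fixed $\delta$. Nor do we know whether polynomial time and polylogarithmic memory can be achieved together.

\begin{thebibliography}{99}

\bibitem{AKS} M. Ajtai, J. Koml\'os, E. Szemer\'edi. Deterministic simulation in LOGSPACE. Proc. STOC, 1987.

\bibitem{AKLLR} R. Aleliunas, R. Karp, R. Lipton, L. Lov\'asz, C. Rackoff. Random walks, universal traversal sequences, and the complexity of maze problems. Proc. FOCS, 1979.

\bibitem{AL} E. Allender, K.-J. Lange. $\mathrm{RUSPACE}(\log n)\subseteq\mathrm{DSPACE}(\log^2n/\log\log n)$. Theory Comput. Syst. 31 (1998).

\bibitem{AJPW} S. Apers, S. Jeffery, G. Pass, M. Walter. (No) quantum space-time tradeoff for USTCON. arXiv:2212.00094.

\bibitem{BBRS} G. Barnes, J. Buss, W. Ruzzo, B. Schieber. A sublinear space, polynomial time algorithm for directed $s$-$t$ connectivity. SIAM J. Comput. 27 (1998).

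\bibitem{BR} G. Barnes, W. Ruzzo. Undirected $s$-$t$ connectivity in polynomial time and sublinear space. Comput. Complexity 6 (1997).

\bibitem{BSLT} M. Bernstein, V. de Silva, J. Langford, J. Tenenbaum. Graph approximations to geodesics on embedded manifolds. Technical report, Stanford University, 2000.

\bibitem{BIA} P. Borckmans, M. Ishteva, P.-A. Absil. A modified particle swarm optimization algorithm for the best low multilinear rank approximation of higher-order tensors. Proc. ANTS, 2010.

\bibitem{Chen} H. Chen, Y. Tan, C. Huang, H. Zhu, Q. Sun. Mixture of geodesic factor analyzers on Riemannian homogeneous spaces. arXiv:2608.06971.

\bibitem{Cohen} E. Cohen. Polylog-time and near-linear work approximation scheme for undirected shortest paths. J. ACM 47 (2000).

\bibitem{FT} R. S. Fong, P. Ti\v{n}o. A framework for population-based stochastic optimization on abstract Riemannian manifolds. arXiv:1908.06783.

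\bibitem{FKS} M. Fredman, J. Koml\'os, E. Szemer\'edi. Storing a sparse table with $O(1)$ worst case access time. J. ACM 31 (1984).

\bibitem{GG} O. Gabber, Z. Galil. Explicit constructions of linear-sized superconcentrators. J. Comput. System Sci. 22 (1981).

\bibitem{HLW} S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. Bull. Amer. Math. Soc. 43 (2006).

\bibitem{HP} S.-E. Huang, S. Pettie. Thorup--Zwick emulators are universally optimal hopsets. Inform. Process. Lett. 142 (2019).

\bibitem{KS} R. Kimmel, J. Sethian. Computing geodesic paths on manifolds. Proc. Natl. Acad. Sci. USA 95 (1998).

\bibitem{Kosowski} A. Kosowski. Faster walks in graphs: a $\tilde O(n^2)$ time-space trade-off for undirected $s$-$t$ connectivity. arXiv:1204.1136.

\bibitem{NT} A. Nickelsen, T. Tantau. The complexity of finding paths in graphs with bounded independence number. SIAM J. Comput. 34 (2005).

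\bibitem{NSW} N. Nisan, E. Szemer\'edi, A. Wigderson. Undirected connectivity in $O(\log^{1.5}n)$ space. Proc. FOCS, 1992.

\bibitem{Reingold} O. Reingold. Undirected connectivity in log-space. J. ACM 55 (2008).

\bibitem{RVW} O. Reingold, S. Vadhan, A. Wigderson. Entropy waves, the zig-zag graph product, and new constant-degree expanders. Ann. of Math. 155 (2002).

\bibitem{Savitch} W. Savitch. Relationships between nondeterministic and deterministic tape complexities. J. Comput. System Sci. 4 (1970).

\bibitem{Tantau} T. Tantau. Logspace optimization problems and their approximability properties. Theory Comput. Syst. 41 (2007).

\bibitem{TZ05} M. Thorup, U. Zwick. Approximate distance oracles. J. ACM 52 (2005).

\bibitem{TZ06} M. Thorup, U. Zwick. Spanners and emulators with sublinear distance errors. Proc. SODA, 2006.

\bibitem{Trifonov} V. Trifonov. An $O(\log n\log\log n)$ space algorithm for undirected st-connectivity. SIAM J. Comput. 38 (2008).

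\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:reduction}}
\label{app:reduction}

Let the weighted graph have vertices $1,\dots,n$, let $s\ne t$, and put $Z=\lceil8n/\delta\rceil$. Replace each vertex $v$ by a path $(v,1),\dots,(v,n)$. For each edge $\{u,v\}$ of weight $\omega$, join $(u,v)$ to $(v,u)$ by a new path of length $Z\omega$.

The resulting graph $G'$ is unweighted and has maximum degree at most $3$. Its vertices have labels of $O(\log n)$ bits, and we regard unused labels as isolated vertices. Neighbours and ports in $G'$ are computable in memory $O(\log n)$. The vertices $(s,1)$ and $(t,1)$ are connected in $G'$ exactly when $s$ and $t$ are connected in the original graph.

A shortest path of weight $D=\dist(s,t)$ has at most $D$ edges and at most $2D$ vertices. It lifts to a walk from $(s,1)$ to $(t,1)$ of length at most
\begin{align*}
ZD+2nD\le(1+\delta/4)ZD\quad.
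\end{align*}

Conversely, let a walk of length $\ell$ from $(s,1)$ to $(t,1)$ be given. Print $s$, and then print $v$ whenever the walk enters the path of a vertex $v$ different from the last one printed. This produces a walk from $s$ to $t$ of weight at most $\ell/Z$, using memory $O(\log n)$.

It therefore suffices to solve the problem in $G'$ with accuracy $\delta/2$, because $(1+\delta/2)(1+\delta/4)\le1+\delta$. \qed

\section{Proof of Theorem \ref{thm:poly}}
\label{app:poly}

We may assume that $n$ is large in terms of $\varepsilon$ and $\delta$. Put
\begin{align*}
K=\lceil n^{\varepsilon/2}\rceil\quad,\qquad D=\lceil4/\varepsilon\rceil\quad,\qquad g=\lceil4D/\delta\rceil\quad.
\end{align*}
An \emph{instance} is a set $U$ of vertices containing $s$ and $t$, together with a symmetric function $\omega$ on pairs of distinct elements of $U$. The values of $\omega$ are positive integers of $O(\log n)$ bits, or $\infty$. Both $U$ and $\omega$ are given by subroutines. Let $\dist_\omega$ be the induced distance. We construct a smaller instance $(U',\omega')$ with
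\begin{align}
\label{eq:step}
\dist_\omega(s,t)\le\dist_{\omega'}(s,t)\le(1+2/g)\dist_\omega(s,t)\quad.
\end{align}

\medskip
\noindent\textbf{Neighbourhoods.}
Let $N(v)$ consist of the first $K$ vertices settled by Dijkstra's algorithm from $v$, with ties broken by label. If the component of $v$ is smaller, let $N(v)$ be that component. We store only the settled vertices and their distances, and find the next vertex by scanning. This takes $O(K\log n)$ bits and polynomially many subroutine calls.

\medskip
\noindent\textbf{The set $U'$.}
For a uniformly random hash function $h$ as in Section \ref{sec:ranks}, let $X=\{v\in U:h(v)<8q/K\}$. Each vertex of $U$ lies in $X$ with probability between $8/K$ and $9/K$.

By Chebyshev's inequality, $X$ misses a given set of size $K$ with probability at most $1/8$. By Markov's inequality, it misses more than half of a given family of such sets with probability at most $1/4$. Similarly, $|X|>36|U|/K$ with probability at most $1/4$. So some $h$ avoids both events, and we can find one by trying all $q^2$ hash functions.

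Apply this repeatedly to the sets $N(v)$ of size $K$ that have not yet been hit. After at most $1+\log n$ rounds, all are hit. Let $U'$ be the union of the chosen sets $X$ and $\{s,t\}$. It is described by $O(\log^2n)$ bits, and
\begin{align*}
|U'|\le2+n^{-\varepsilon/4}|U|\quad.
\end{align*}

\medskip
\noindent\textbf{The weights $\omega'$.}
A \emph{hop} from $u$ to $v$ in $U$ has weight $\dist_\omega(u,v)$ if $v\in N(u)$ or $u\in N(v)$, and weight $\omega(u,v)$ otherwise. For distinct $x,y\in U'$, let $\omega'(x,y)$ be the least weight of a chain of at most $4g$ hops from $x$ to $y$. Savitch's midpoint recursion computes it with $n^{O(\log g)}$ evaluations of hops and $O(\log g\log n)$ further bits. The first inequality in \eqref{eq:step} is immediate.

For the second, take a shortest path from $s$ to $t$ and put $v_0=s$. As long as some vertex after $v_i$ on the path lies outside $N(v_i)$, let $v_{i+1}$ be the first such vertex. The process stops at some $v_r$ with $t\in N(v_r)$.

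For $i<r$ put $\ell_i=\dist_\omega(v_i,v_{i+1})$. The piece from $v_i$ to $v_{i+1}$ is covered by two hops of total weight $\ell_i$, through the predecessor of $v_{i+1}$. Moreover $N(v_i)$ has size $K$, so it contains some $z_i\in U'$. Since $v_{i+1}\notin N(v_i)$, we have $\dist_\omega(v_i,z_i)\le\ell_i$.

Divide the indices $0,\dots,r-1$ into consecutive blocks of size $g$, followed by a shorter remainder. In each full block, choose an index $i$ with the least $\ell_i$, and insert the hops from $v_i$ to $z_i$ and back. The total added weight is at most $(2/g)\dist_\omega(s,t)$.

Consecutive members of the sequence formed by $s$, the chosen $z_i$ and $t$ are separated by at most $2g-1$ pieces and two further hops. That is at most $4g$ hops, which proves \eqref{eq:step}.

\medskip
\noindent\textbf{Iteration.}
After $D$ reductions at most five vertices remain, and we solve the last instance directly. The total error factor is at most $(1+2/g)^D\le\exp(\delta/2)\le1+\delta$.

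Each reduction multiplies the largest finite weight by at most $4gn$, so all numbers keep $O(\log n)$ bits. Each level uses $O(K\log n+\log^2n)$ bits, and makes $n^{O(\log g)}$ calls to the level below, both to choose $U'$ and to answer one query. The total memory is $O(n^\varepsilon)$ and the total time is $n^{O(D\log g)}$. \qed

\end{document}
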